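\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rd}{\mathcal{R}_{\rm dir}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Spectral-Norm Minimax Rates for Heteroscedastic Gaussian Covariance Estimation under Additive Row Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies estimation, under the spectral norm, of a $p\times p$ symmetric matrix whose rows satisfy $\sum_{j\ne i}\phi_{ij}(|\sigma_{ij}|)\le 1$ for arbitrary nondecreasing costs $\phi_{ij}$. Weighted $\ell_q$ balls, decaying bands and prescribed degree sequences are special cases. We introduce an explicit variational index $\Omega$. For independent Gaussian noise with any variance profile, the root minimax risk is shown to lie between $c\Omega$ and $C\{\Omega+\eps_*(\log p)^{5/2}\}$, where $\eps_*$ is the largest noise level of a single entry and $c,C$ are universal. The upper bound also holds for a Gaussian sample of any size whose standardized covariance matrix has bounded norm. So does the lower bound, under a restriction on the size of the class of the kind used in the homoscedastic theory. No logarithm multiplies $\Omega$. Hence, whenever $\Omega$ dominates the additive term, the exact rate is determined, and the whole matrix is no harder to estimate than its product with one fixed vector. Exact rates for power-law degree sequences are derived as an application. The upper bound is an existence result for a known class and does not give an efficient algorithm.
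\end{abstract}

\noindent{\bf Keywords:} Covariance matrix, heteroscedasticity, minimax rate, mutual information, spectral norm, weighted $\ell_q$ ball.

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent copies of a random vector in $\mathbb R^p$, and that its covariance matrix $\Sigma=(\sigma_{ij})$ is to be estimated with small error in the spectral norm. When $p$ exceeds $n$ some structure is needed, and the usual assumption limits the size of each row. Bickel and Levina (2008), El Karoui (2008) and Rothman, Levina and Zhu (2009) analyzed thresholding under sparsity. Cai and Zhou (2012) found the minimax rate for rows in an $\ell_q$ ball, and Cai, Zhang and Zhou (2010) found it for entries that decay away from the diagonal.

Cai and Liu (2011) pointed out that the problem is heteroscedastic. They compared it with the idealized model
\begin{equation}\label{ideal}
y_{ij}=\sigma_{ij}+\sqrt{\theta_{ij}/n}\;z_{ij},
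\end{equation}
in which every entry has its own variance, and they introduced the weighted balls
\begin{equation}\label{CL}
\max_i\sum_j(\sigma_{ii}\sigma_{jj})^{(1-q)/2}|\sigma_{ij}|^q\le s_0 .
\end{equation}
Their adaptive thresholding estimator has error of order $s_0(\log p/n)^{(1-q)/2}$ over \eqref{CL}. Al-Ghattas and Sanz-Alonso (2024) extended it to covariance operators. The matching lower bound of Cai and Liu, however, is inherited from a homoscedastic subclass. It does not say how hard the problem is for a given system of variances and weights.

We address this question for all variance profiles and all classes of the form
\begin{equation}\label{class}
\cU=\Big\{\Sigma=\Sigma^T:\ \max_i\sum_{j\ne i}\phi_{ij}(|\sigma_{ij}|)\le 1\Big\}.
\end{equation}
Here $\phi_{ij}:[0,\infty)\to[0,\infty]$ is nondecreasing with $\phi_{ij}(0)=0$. It need not be convex, continuous or equal to $\phi_{ji}$. Section 2 defines an index $\Omega$ by a finite-dimensional maximization. Let $\cR$ be the root minimax risk under the spectral norm. Let $\Rd$ be the root minimax risk for the vector $\Sigma u$, where $u$ is the least favorable unit vector and is announced in advance. In model \eqref{ideal} with independent normal noise we prove that
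\begin{equation}\label{main}
c\,\Omega\ \le\ \Rd\ \le\ \cR\ \le\ C\Big\{\Omega+(\log p)^{5/2}\max_{i,j}\sqrt{\theta_{ij}/n}\Big\}.
\end{equation}
We prove the same for Gaussian samples when the standardized covariance matrix has bounded norm. In that model the first inequality also needs Condition (C) of Section 3.

The logarithm in \eqref{main} multiplies only the noise level of one entry. Thus $\Omega$ itself decides which logarithms belong in a rate. It produces the factor $\sqrt{\log p}$ for sparse matrices and no such factor for decaying bands. For power-law degree sequences it shows that the factor appears when the exponent crosses a critical value.

There are two precedents for a result of this type. Donoho and Liu (1991) and Donoho, Liu and MacGibbon (1990) expressed minimax risks for linear functionals and for Euclidean loss through geometric quantities. Related general methods for other norms are given by Ma and Wu (2015) and Juditsky and Nemirovski (2020). In random matrix theory, Bandeira and van Handel (2016) showed that the norm of a Gaussian matrix with independent entries is governed by its largest row, up to an additive logarithmic term; see also Lata{\l}a, van Handel and Youssef (2018). Inequality \eqref{main} is a statistical counterpart of their theorem. It reduces to that theorem, with a larger power of $\log p$, when there is no constraint.

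The main difficulty is the upper bound. A union bound over directions charges about $\log p$ for each coordinate, and this is the factor we must avoid. We study instead the leading eigenvector of the difference between two posterior draws. After a small part of this vector is revealed, most pairs of its coordinates are almost independent. Since the constraints in \eqref{class} are sums over pairs, the coordinates can then be replaced by independent ones, and this yields a competitor in the definition of $\Omega$.

Section 2 introduces the models and the index. Section 3 states the theorems and evaluates the index in several cases. Section 4 discusses limitations, and Section 5 contains the proofs.

\section{A variational index for row-constrained classes}

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $p\ge2$. We consider two models.
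\begin{itemize}
\item[(M1)] We observe \eqref{ideal} for $i\le j$. The $z_{ij}$ are independent $N(0,1)$, the numbers $\theta_{ij}=\theta_{ji}>0$ are arbitrary, and the parameter space is $\cU$.
\item[(M2)] We observe $n$ independent $N(0,\Sigma)$ vectors. The parameter space is $\{\Sigma\in\cU:0\prec\Sigma\preceq\Lambda D\}$, where $D={\rm diag}(d_1,\dots,d_p)\succ0$ is arbitrary and $\Lambda\ge2$ is a constant. We put $\theta_{ij}=d_id_j$.
\end{itemize}
If $\sigma_{ii}=d_i$, the restriction in (M2) says that the correlation matrix has norm at most $\Lambda$. In both models set
\[
\eps_{ij}=\sqrt{\theta_{ij}/n},\qquad \eps_*=\max_{i,j}\eps_{ij},\qquad c_{ij}(t)=\phi_{ij}(\eps_{ij}t).
\]
Thus $c_{ij}(t)$ is the cost to row $i$ of an entry that is $t$ times its noise level. The two risks are
\[
\cR^2=\inf_{\hat\Sigma}\sup_\Sigma\E\|\hat\Sigma-\Sigma\|^2,\qquad
\Rd^2=\sup_{|u|=1}\inf_{\hat h}\sup_\Sigma\E|\hat h-\Sigma u|^2 .
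\]
Clearly $\Rd\le\cR$.

To motivate the index, imagine that column $j$ is switched on with probability $\pi_j$. If it is on, its $i$th entry equals $\eps_{ij}t_{ij}$ with probability $\alpha_{ij}$ and is zero otherwise. The evidence supplied by such an entry is measured by
\[
J(\alpha,t)=\alpha t^2\min\{1,\alpha e^{t^2}\},
\]
which bounds the Kullback--Leibler divergence of $(1-\alpha)N(0,1)+\alpha N(t,1)$ from $N(0,1)$. A column escapes notice when its total evidence does not overcome the prior odds against it.

Accordingly, a \emph{design} consists of numbers $\pi_j\in(0,1]$, and of $\alpha_{ij}\in[0,1]$ and $t_{ij}\ge0$ for the ordered pairs $i\ne j$, such that for all $i$ and $j$
\begin{align}
&c_{ij}(t_{ij})\le1,\qquad c_{ji}(t_{ij})\le1,\tag{D1}\\
&\sum_j\pi_j\alpha_{ij}c_{ij}(t_{ij})\le1,\qquad\sum_i\alpha_{ij}c_{ji}(t_{ij})\le1,\tag{D2}\\
&\sum_iJ(\alpha_{ij},t_{ij})\le\log(e/\pi_j).\tag{D3}
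\end{align}
The \emph{value} of the design is the norm of the matrix below, whose diagonal is zero. The index is the supremum of the values:
\begin{equation}\label{Omega}
\Omega=\sup_{\rm designs}\Big\|\big(\sqrt{\pi_j}\,\eps_{ij}\alpha_{ij}t_{ij}\big)_{i,j}\Big\| .
\end{equation}
We shall often use the inequalities $\pi\log(e/\pi)\le1$ and
\begin{equation}\label{Jprop}
\alpha^2t^2\le J(\alpha,t),\qquad J(r\alpha,st)\le rs^2J(\alpha,t)\quad(0\le r,s\le1).
\end{equation}
They show in particular that $\Omega$ is finite.

\section{Theoretical properties of the index}

\subsection{Rate of convergence}

The lower bound in (M2) requires the least favorable matrices to be covariance matrices. The following condition ensures this.

\medskip
\noindent{\bf (C)} For every $\Sigma\in\cU$, the matrix with zero diagonal and off-diagonal entries
$\min\{|\sigma_{ij}|/\sqrt{d_id_j},\sqrt{\log p/n}\}$ has spectral norm at most $K_0$.
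\medskip

For an $\ell_q$ ball of correlations with radius $s_0$ and $q\le1$, it is enough that $s_0(\log p/n)^{(1-q)/2}\le K_0$. This is slightly weaker than the corresponding assumption of Cai and Zhou (2012).

\begin{theorem}\label{upper}
In (M1) and in (M2), for every class \eqref{class} and all $n\ge1$, $p\ge2$,
\[
\cR\le C\{\Omega+\eps_*(\log p)^{5/2}\}.
\]
The constant $C$ is universal in (M1) and depends only on $\Lambda$ in (M2).
\end{theorem}

\begin{theorem}\label{lower}
In (M1), and in (M2) under (C), every class \eqref{class} satisfies $\Rd\ge c\,\Omega$. The constant $c>0$ is universal in (M1) and depends only on $K_0$ in (M2).
\end{theorem}

\begin{corollary}\label{equiv}
Under the conditions of Theorem \ref{lower}, if $\Omega\ge\eps_*(\log p)^{5/2}$, then $\cR\asymp\Rd\asymp\Omega$.
\end{corollary}

\begin{remark}
Some additive term is necessary. If $\cU$ consists of the diagonal matrices and $\theta_{ij}\equiv1$ in (M1), then $\Omega=0$ and $\Rd\le\eps_*$, whereas $\cR\asymp\eps_*\sqrt{\log p}$.
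\end{remark}

\subsection{Evaluation of the index}

A class in which row $i$ has at most $k_i\ge 1$ nonzero off-diagonal entries corresponds to $\phi_{ij}(x)=\1\{x>0\}/k_i$. Bounds on individual entries correspond to costs with values $0$ and $\infty$.

\begin{proposition}\label{examples}
{\rm (i)} If $\phi_{ij}\equiv0$, then $\Omega^2=\max_i\sum_{j\ne i}\eps_{ij}^2$.

In the remaining parts let $\theta_{ij}\equiv1$. The implied constants may depend on $a$ and $\beta$.

{\rm (ii)} If the constraint is $|\sigma_{ij}|\le|i-j|^{-a-1}$ with $a>0$, and $p\ge2\lceil n^{1/(2a+1)}\rceil$, then $\Omega\asymp n^{-a/(2a+1)}$.

{\rm (iii)} If $k_i\equiv k$ and $k^2\le p/e$, then $n\Omega^2\asymp k^2\log(p/k^2)$.

{\rm (iv)} If $k_i=\lceil(p/i)^\beta\rceil$, then, as $p\to\infty$,
\begin{equation}\label{power}
n\Omega^2\asymp\begin{cases}p^{2\beta/(1+2\beta)},&0<\beta<1/2,\\ p^\beta\log p,&1/2<\beta<1.\end{cases}
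\end{equation}
\end{proposition}

Part (i) is the leading term of Bandeira and van Handel (2016). Part (ii) is the leading term of Cai, Zhang and Zhou (2010). Part (iii) agrees with Cai and Zhou (2012) in their range of parameters; the factor $\log(p/k^2)$ also occurs in the upper bound of Deshpande and Montanari (2016) for spiked models. Part (iv) describes networks with hubs whose degree distribution has a power-law tail with exponent $1+1/\beta$. It gives the following rates.

\begin{corollary}\label{hubs}
Consider the class in Proposition \ref{examples}(iv), with $\beta\in(0,1)\setminus\{1/2\}$. In (M2) assume also that $n\ge p^{\beta(2-\beta)}\log p$. Then $n\cR^2$ has the order \eqref{power}.
\end{corollary}

Since $\beta(2-\beta)<1$, this allows $p$ to be much larger than $n$.

\subsection{Comparison with adaptive thresholding}

Call a symmetric estimator \emph{pairwise} if there is a single function $f$ such that, for all $i<j$, $\hat\sigma_{ij}$ is $f$ applied to the data on the pair. These data are $y_{ij}$ in (M1), and the $i$th and $j$th coordinates of the sample in (M2). The estimator of Cai and Liu (2011) is pairwise for every thresholding function and every nonrandom tuning parameter.

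\begin{proposition}\label{pairwise}
In the setting of Corollary \ref{hubs}, for large $p$, every pairwise estimator satisfies
$\sup_\Sigma\E\|\hat\Sigma-\Sigma\|^2\ge c\,p^{2\beta/(1+\beta)}/n$.
\end{proposition}

This exceeds the minimax risk by a power of $p$. Note that a minimax estimator may use the bounds $k_i$ row by row, whereas a pairwise estimator treats all rows alike.

\section{Discussion}

Within the range of Corollary \ref{equiv}, finding the spectral-norm rate for a class \eqref{class} is reduced to the deterministic problem \eqref{Omega}. Three matters remain open.

First, the best power of $\log p$ in the additive term lies between $1/2$ and $5/2$, and we have not determined it. Second, Theorem \ref{upper} is proved through the minimax theorem. The proof shows that a posterior draw attains the bound in Bayes risk under every finitely supported prior on the class. It gives neither a fast algorithm nor adaptation to an unknown class. Third, we use normality and the bound $\Sigma\preceq\Lambda D$. The guarantee of Cai and Liu (2011) needs neither, and their estimator is adaptive and simple to compute. In these respects our results do not replace theirs.

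\section{Proofs}

The letters $c,C$ denote positive constants that may depend on $\Lambda$ and may change from line to line. We write $H$ for entropy, $I$ for mutual information, $\langle B,B'\rangle={\rm tr}(B^TB')$, and $A=(\sigma_{ij}/\eps_{ij})$ for the standardized parameter.

\subsection{Technical lemmas}

The first lemma is the standard entropy bound for selection bias; compare Russo and Zou (2016). Its use at several scales is related to the method of Asadi, Abbe and Verd\'u (2018).

\begin{lemma}\label{select}
Let $T_k$ be finitely many integrable random variables with $\E e^{T_k}\le1$. Then $\E T_{\cC}\le H(\cC)$ for every random index $\cC$.
\end{lemma}

\begin{proof}
With $q_k=\P(\cC=k)$ we have $\E q_{\cC}e^{T_{\cC}}\le\sum_kq_k\E e^{T_k}\le1$. Apply Jensen's inequality.
\end{proof}

The next two lemmas use the following setting. Draw $\Sigma$ from a finitely supported prior on the parameter space. From the data form two unbiased estimates $Y,Y^\dagger$ of $A$ that are independent given $\Sigma$. In (M1) they are the symmetric matrices with entries $y_{ij}/\eps_{ij}\pm\tilde z_{ij}$, where the $\tilde z_{ij}$ are new standard normal variables, regarded as part of the data. In (M2), with $n\ge2$, they are $\sqrt n\,D^{-1/2}\hat\Sigma D^{-1/2}$, where $\hat\Sigma$ is the second moment matrix of one of two disjoint subsamples of size $n_1=\lfloor n/2\rfloor$.

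Draw $\Sigma'$ from the posterior, independently of $\Sigma$ given the data. Exchanging $\Sigma$ and $\Sigma'$ does not change the joint law. Let $A'$ be the standardized form of $\Sigma'$, and put
\[
Z=Y-A,\qquad Z'=Y-A',\qquad\Delta=A-A'.
\]
A \emph{code} is any random variable with finitely many values on this probability space.

\begin{lemma}\label{linear}
If a bounded symmetric matrix $B$ is a function of $Y$ and of a code $\cC$, then
$\E\langle B,\Delta\rangle\le C\,\E\|B\|_F^2+2H(\cC)$.
\end{lemma}

\begin{proof}
We first find, for each fixed $B$, a statistic $f_B(Y^\dagger)$ such that for all $\Sigma$
\begin{equation}\label{mgf}
\E_\Sigma\exp\{\pm(f_B-\langle B,A\rangle)\}\le\exp(C\|B\|_F^2).
\end{equation}
In (M1) take $f_B=\langle B,Y^\dagger\rangle$. In (M2), obtain $B^\flat$ from $B$ by replacing with zero the eigenvalues that exceed $\sqrt n/(12\Lambda)$ in absolute value, and take $f_B=\langle B^\flat,Y^\dagger\rangle$. The nuclear norm of $B-B^\flat$ is at most $12\Lambda\|B\|_F^2/\sqrt n$, and $\|A\|\le\Lambda\sqrt n$. Hence $|\langle B-B^\flat,A\rangle|\le12\Lambda^2\|B\|_F^2$. Moreover, $\langle B^\flat,Y^\dagger-A\rangle$ is a linear combination of independent centered $\chi^2_{n_1}$ variables. Its coefficients $\mu_r$ are the eigenvalues of $A^{1/2}B^\flat A^{1/2}/n_1$, so $|\mu_r|\le1/4$. Its log moment generating function at $\pm1$ is therefore at most $2n_1\sum\mu_r^2\le C\|B\|_F^2$. This proves \eqref{mgf}.

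For each value of $\cC$, use \eqref{mgf} conditionally on $(\Sigma,Y)$. Lemma \ref{select} gives $\E(\langle B,A\rangle-f_B)\le C\E\|B\|_F^2+H(\cC)$. By exchangeability the same bound holds for $\E(f_B-\langle B,A'\rangle)$. Add the two.
\end{proof}

\begin{lemma}\label{exceed}
There are constants $c_0\in(0,1]$ and $C_0,C_1,C$ with the following property. Let $N\ge1$ be an integer, and in (M2) assume that $n\ge C_1N\log p$. Let the index set $V$ be a function of a code $\cC$. Let $\tau_{ij}\ge1$ and $0\le\gamma_{ij}\le\tau_{ij}$ be functions of $(\cC,\Sigma)$, and put
\begin{equation}\label{Fj}
F_j=\Big[\sum_{i\ne j}\gamma_{ij}\big\{(|Z_{ij}|-\tau_{ij})_+-C_0e^{-c_0\tau_{ij}^2}\big\}\Big]_+ .
\end{equation}
Then $\E\sum_{j\in V}\min(F_j,N)\le C\{H(\cC)+\E|V|+p^{-10}\}$. The constants do not depend on $N$.
\end{lemma}

\begin{proof}
We first replace $Z$ by a decoupled matrix $W$. In (M1), adding an independent antisymmetric Gaussian matrix gives $Z=(W+W^T)/2$ off the diagonal, where $W$ has independent $N(0,4)$ entries.

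In (M2), let $X$ be the $n_1\times p$ standardized data matrix of the first subsample. Its rows have covariance $\Sigma^\circ=D^{-1/2}\Sigma D^{-1/2}$. Given $\Sigma$, and independently of everything else, draw a copy $\tilde X$ of $X$ and two matrices $\Xi,\Xi'$ with independent $N(0,\Lambda{\rm Id}-\Sigma^\circ)$ rows. Put
\[
G=\frac{(X+\tilde X)/\sqrt2+\Xi}{\sqrt\Lambda},\qquad
G'=\frac{(X-\tilde X)/\sqrt2+\Xi'}{\sqrt\Lambda},\qquad
W=\frac{2\Lambda\sqrt n}{n_1}G^TG'.
\]
Given $\Sigma$, the matrices $G,G'$ are independent and standard Gaussian. Given all the original variables, the entries of $(W+W^T)/2-Z$ are centered Gaussian polynomials of degree at most two. Any such polynomial is nonnegative with probability at least a universal $c$, because its fourth moment is at most $81$ times its squared variance.

Now $F_j$ is a convex function of the matrix $Z$. Taking a subgradient at $Z$, we see that with conditional probability at least $c$,
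\[
F_j(Z)\le F_j\big((W+W^T)/2\big)\le\max\{F_j(W),F_j(W^T)\}.
\]
By symmetry it therefore suffices to prove the lemma with $W$ in place of $Z$.

In (M2) call $G$ good if every principal submatrix of $G^TG/n_1$ of order at most $N$ has its eigenvalues in $[1/2,2]$. The standard bounds on Gaussian singular values show that this fails with probability at most $2p^Ne^{-cn}$ when $C_1$ is large. The contribution of the failure event is then at most $2Np^{N+1}e^{-cn}\le p^{-10}$.

Fix a value of the code, and condition on $\Sigma$ and on a good $G$. The columns of $W$ are then independent and Gaussian. The density of any $r\le N$ entries of a column is at most $2^r$ times the density of independent $N(0,\sigma^2)$ variables $\tilde W_i$, where $\sigma^2\le C$. The same is trivially true in (M1).

For column $j$ put $\psi_i(z)=\gamma_{ij}(|z|-\tau_{ij})_+$ and $q=\sum_i\gamma_{ij}e^{-c_0\tau_{ij}^2}$. Since $\psi_i(z)\le z^2/4$, for small $c$ and $c_0$ we have
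\[
\E e^{c\psi_i(\tilde W_i)}-1\le c\gamma_{ij}\,\E|\tilde W_i|e^{c\tilde W_i^2/4}\1\{|\tilde W_i|>\tau_{ij}\}\le C\gamma_{ij}e^{-c_0\tau_{ij}^2}.
\]
Thus $\sum_i\psi_i(\tilde W_i)$ has $L^r$ norm at most $C(q+r)$. Expanding the $r$th power and comparing densities term by term gives twice this bound for $\sum_i\psi_i(W_{ij})$, for integers $r\le N$. For large $C_0$, Markov's inequality yields $\P(F_j(W)>C_0r)\le e^{-r}$ for these $r$. Consequently $\E\exp\{\min(F_j(W),N)/(2C_0)\}\le C$. Multiply over $j\in V$, and apply Lemma \ref{select} to
$\1\{G\text{ good}\}\sum_{j\in V}\min(F_j(W),N)/(2C_0)-C|V|$,
omitting the indicator in (M1).
\end{proof}

The next lemma matches a threshold with one entry of a design. The balance that defines the threshold is familiar from the estimation of sparse linear functionals (Collier, Comminges and Tsybakov, 2017).

\begin{lemma}\label{scalar}
Let $\zeta\ge0$ take finitely many values, with $\E\zeta>0$, $c_{ij}(\zeta)\le1$ and $c_{ji}(\zeta)\le1$. Let $\lambda>0$ and $\mu(s)=\E(\zeta\wedge s)$. Define
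\begin{equation}\label{tau}
\tau=\min\{s\ge1\vee\lambda:\ \lambda e^{-c_0s^2}\le\mu(s)\},\qquad m=\lambda\wedge\mu(\tau).
\end{equation}
Then there are $\alpha\in[0,1]$ and $t$ satisfying (D1) such that
\[
\alpha t=\sqrt{c_0}\,m/4,\qquad J(\alpha,t)\le\lambda m,\qquad
\alpha c_{ij}(t)\le\E c_{ij}(\zeta),\qquad\alpha c_{ji}(t)\le\E c_{ji}(\zeta).
\]
\end{lemma}

\begin{proof}
Let $T$ have the size-biased law of $\zeta\wedge\tau$. For each of the three functions $f=1,c_{ij},c_{ji}$ we have $\E\{f(T)/T\}\le\E f(\zeta)/\mu(\tau)$. By Markov's inequality, some value $t_0$ of $T$ satisfies $f(t_0)/t_0\le4\E f(\zeta)/\mu(\tau)$ for all three. Take $\alpha=m/(4t_0)$ and $t=\sqrt{c_0}\,t_0$. Only the bound on $J$ remains to be checked.

If $\tau=\lambda$, then $J\le\alpha t^2\le\lambda m$. If $\tau=1$, then $J\le em^2/16\le\lambda m$. Otherwise continuity gives $m=\mu(\tau)=\lambda e^{-c_0\tau^2}$, and $J\le m^2e^{c_0\tau^2}=\lambda m$.
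\end{proof}

We also need designs in which each row and each column has several possible states.

\begin{lemma}\label{relax}
Let $K\ge1$, let $\omega\ge\Omega$ be positive, and let $\cA$ be a finite set of nonzero reals. Give the row states $(i,a)$ and column states $(j,b)$, where $a,b\in\cA$, weights $\pi'_i(a),\pi_j(b)\in[0,1]$ with
\[
\sum_a\pi_i'(a)\le1,\qquad\sum_b\sqrt{\pi_j(b)}\le K.
\]
Ignore states of weight zero. To each pair of states with $i\ne j$ attach $(\alpha,t)$ satisfying $\alpha\in[0,1]$, (D1) and
\begin{equation}\label{balance}
\frac{b^2J(\alpha,t)}{\log(e/\pi_j(b))}\le\frac K\omega|ab|\,\eps_{ij}\alpha t .
\end{equation}
Suppose that $\sum_{j,b}\pi_j(b)\alpha c_{ij}(t)\le K$ for each row state and $\sum_{i,a}\pi_i'(a)\alpha c_{ji}(t)\le K$ for each column state. Then
\[
\Gamma_0:=\sum_{i,a,j,b}\pi_i'(a)\pi_j(b)|ab|\,\eps_{ij}\alpha t\le C_K\,\omega(P_1+P_2),
\]
where $P_1=\sum_{i,a}\pi_i'(a)a^2$ and $P_2=\sum_{j,b}\pi_j(b)b^2$.
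\end{lemma}

\begin{proof}
Independently, let row $i$ choose $a_i=a$ with probability $\pi_i'(a)$, and let column $j$ choose $b_j=b$ with probability $\sqrt{\pi_j(b)}/K$. Put $\hat\pi_j=\sqrt{\pi_j(b_j)}$. A row or column that chooses nothing is left empty and has $a_i=0$ or $b_j=0$. The choices determine an array $(\alpha_{ij},t_{ij})$.

Given $a_i$ and $b_j$, the sums in (D2) for row $i$ and column $j$, formed with $\hat\pi$, have mean at most $K+1$. Keep the pair $(i,j)$ if both sums are at most $4(K+1)$. This has conditional probability at least $1/2$. Divide the kept $\alpha_{ij}$ by $4(K+1)$, and divide $t_{ij}$ by
\[
r_j=\Big\{1+\sum_iJ(\alpha_{ij},t_{ij})/\log(e/\hat\pi_j)\Big\}^{1/2}.
\]
By \eqref{Jprop} the result is a design. In terms of the undivided array, therefore,
\[
\sum_{\rm kept}\hat\pi_j|a_ib_j|\,\eps_{ij}\alpha_{ij}t_{ij}\le4(K+1)\,\Omega\Big(\sum_ia_i^2\Big)^{1/2}\Big(\sum_j\hat\pi_jb_j^2r_j^2\Big)^{1/2}.
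\]
The left side has mean at least $\Gamma_0/(2K)$. Since $\log(e/\sqrt\pi)\ge\frac12\log(e/\pi)$, \eqref{balance} shows that the last sum has mean at most $P_2+2\Gamma_0/\omega$. The Cauchy--Schwarz inequality gives $\Gamma_0^2\le C_K\omega^2P_1(P_2+2\Gamma_0/\omega)$, which implies the claim.
\end{proof}

The last lemma is a weighted form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Write $|x|_0$ for the number of nonzero coordinates of $x$.

\begin{lemma}\label{pin}
Let $x$ be a random vector in $\mathbb R^p$ with finitely many values, and let $0<\delta<1$. There is a nonrandom index set $\Pi$ such that $S=(x_j)_{j\in\Pi}$ satisfies $\E|S|_0\le3\delta\,\E|x|_0$ and
\[
\E\sum_{i\ne j}x_i^2\1\{\rho_{ij}(x_i,x_j)>e^2\}\le\frac3\delta\sum_{i,a}a^2H(\1\{x_i=a\}),
\]
where $\rho_{ij}(a,b)=\P(x_i=a,x_j=b\mid S)/\{\P(x_i=a\mid S)\P(x_j=b\mid S)\}$.
\end{lemma}

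\begin{proof}
Draw independent uniform indices $j_1,j_2,\dots$, and draw $r$ uniformly from $\{0,\dots,\lceil\delta p\rceil-1\}$. Put $\Pi=\{j_1,\dots,j_r\}$. Each index belongs to $\Pi$ with probability at most $\delta$. By the chain rule, the average over $\Pi$ of $\sum_jI(\1\{x_i=a\};x_j\mid S)$ is at most $H(\1\{x_i=a\})/\delta$.

The function $\rho\log\rho-\rho+1$ is nonnegative, and it exceeds $\rho$ when $\rho>e^2$. Hence
\[
I(\1\{x_i=a\};x_j\mid S)\ge\P\{x_i=a,\ \rho_{ij}(a,x_j)>e^2\}.
\]
Both assertions thus hold on average without the factor 3. Markov's inequality gives a set $\Pi$ for which both hold as stated.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Rescale so that $\eps_*=1$, and put $\ell=\log p$ and $\omega=\Omega+\ell^{5/2}$. We may assume that $p$ exceeds any given constant, because the unbiased estimator has root risk at most $Cp$. In (M2) we may assume that $n/\ell^2$ exceeds any given constant, because the zero estimator has error at most $\Lambda\sqrt n$.

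We use the minimax theorem in the following form (Le Cam, 1986, Chapter 2). For a dominated model, a Euclidean action space and a nonnegative continuous loss that tends to infinity with the action, the minimax risk is the supremum of the Bayes risks over finitely supported priors. It therefore suffices to show that $\E\|\Sigma-\Sigma'\|^2\le C\omega^2$ in the setting of Lemmas \ref{linear} and \ref{exceed}.

\medskip\noindent{\bf Step 1: a discrete eigenvector.}
Let $E$ be the off-diagonal part of $\Sigma-\Sigma'$. The entries of $\Delta=Z'-Z$ are uniformly subexponential, so $\E\max_i\Delta_{ii}^2\le C\ell^2$ and $\E\|E\|^4\le Cp^4$. For $K_1>0$ let $\kappa$ be the probability of the event
\[
\mathcal E=\{\lambda_{\max}(E)=\|E\|>K_1\omega\}.
\]
Since $E$ and $-E$ have the same law, $\E\|E\|^2\le K_1^2\omega^2+Cp^2\sqrt\kappa$. It is thus enough to prove that $\kappa\ge p^{-4}$ forces $K_1\le C$. Assume from now on that $\kappa\ge p^{-4}$.

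Let $v$ be a leading unit eigenvector of $E$ on $\mathcal E$, and let $v=0$ otherwise. Let $\cA$ consist of the numbers $\pm0.99^r$, $r=0,1,\dots$, of modulus at least $1/p$. It has at most $C\ell$ elements. Round the coordinates of $v$ toward zero to $\cA\cup\{0\}$, and call the result $u$. Then $|u-v|\le0.02$ and $\E|u|^2\le\kappa$.

For $\pi\in[0,1]$ we have $\pi\log(e/\pi)\le12\ell\pi+p^{-10}$. Also $-(1-\pi)\log(1-\pi)\le\pi$. Hence any vector $S$ with at most $p$ coordinates in $\cA\cup\{0\}$ satisfies
\begin{equation}\label{crude}
H(S)\le12\ell\,\E|S|_0+p^{-8}.
\end{equation}

\medskip\noindent{\bf Step 2: blocks and their entropy.}
Divide $\cA$ into the windows $\cA_k=\{a\in\cA:\ell^{-k-1}<a^2\le\ell^{-k}\}$, $k\ge0$. There are at most $2\ell$ of them. We split the unordered pairs of nonzero coordinates of $u$ into blocks. Each block has a vector $x$, obtained from $u$ by keeping the coordinates in certain windows and setting the rest to zero. It also has side information $S$.
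\begin{itemize}
\item \emph{Near block $k$} contains the pairs with one coordinate in $\cA_k$ and the other in $\cA_{k-1}\cup\cA_k$. The vector $x$ keeps these two windows, and $S$ is given by Lemma \ref{pin} with $\delta=\ell^{-3}$. Put $\bar w=\ell^{1-k}$.
\item \emph{Far block $k$} contains the pairs with one coordinate in $\cA_k$ and the other in a window of index at most $k-2$. The vector $x$ keeps all these windows, and $S$ keeps those of index at most $k-2$. Write $\cF_k=\sigma(S)$, so that $\cF_k$ increases with $k$. Put $\bar w=\ell^{-k}$.
\end{itemize}
Every pair belongs to exactly one block. Within a block define
\[
\pi_j(b)=\P(x_j=b\mid S),\qquad L_j=\log\frac e{\pi_j(x_j)},\qquad w_j=\frac{x_j^2}{L_j}.
\]
Orient each pair as $(i,j)$ with $w_j\le w_i$, breaking ties by index. We call $i$ its row and $j$ its column. In a far block the column is the coordinate in $\cA_k$. In every block the columns satisfy $w_j\le\bar w$.

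For $y>0$ put $V_y=\{j:w_j>y\}$, and let $\cC_y$ be the code $(S,(x_j\1\{j\in V_y\})_j)$. Subadditivity of conditional entropy gives $H(\cC_y)\le H(S)+\E\sum_{j\in V_y}L_j$. Since $L_j\ge1$,
\[
\int_0^{\bar w}\{H(\cC_y)+\E|V_y|\}\,dy\le\bar wH(S)+2\,\E\sum_j(w_j\wedge\bar w)L_j .
\]
In a near block, $|x|_0\le\ell^{k+1}|x|^2$. By \eqref{crude} and Lemma \ref{pin}, the right side is at most $C\E|x|^2+\ell p^{-8}$. In a far block, the coordinates recorded in $S$ have $L_j=1$, so the right side is at most
\[
C\ell^{1-k}\E|S|_0+2\,\E\sum_ju_j^2\1\{u_j\in\cA_k\}+p^{-8}.
\]
A coordinate $u_i\in\cA_{k'}$ contributes $\sum_{k\ge k'+2}\ell^{1-k}\le2u_i^2$ to $\sum_k\ell^{1-k}|S|_0$. Summing over the blocks, we obtain
\begin{equation}\label{ent}
\sum_{\rm blocks}\int_0^{\bar w}\{H(\cC_y)+\E|V_y|\}\,dy\le C\kappa .
\end{equation}

\medskip\noindent{\bf Step 3: regular pairs and thresholds.}
Put $\zeta_{ij}=|A_{ij}|\vee|A'_{ij}|$. Since $\Sigma,\Sigma'\in\cU$,
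\begin{equation}\label{budget}
c_{ij}(\zeta_{ij})\le1,\qquad\sum_{j\ne i}c_{ij}(\zeta_{ij})\le2 .
\end{equation}
Define $\pi_j^{\rm far}(b)=\P(u_j=b\mid\cF_k)$ for $b\in\cA_k$, and
\[
\chi_{ik}=\E\Big[\sum_jc_{ij}(\zeta_{ij})\1\{(i,j)\text{ is an oriented pair of far block }k\}\Bigm|\cF_k\Big].
\]
Let $\bar\pi_j$ mean $\pi_j$ in a near block and $\pi_j^{\rm far}$ in a far block. Let $K\ge4/\sqrt{c_0}$ be a constant, to be fixed in Step 4. An oriented pair $(i,j)$ is \emph{regular} if
\begin{itemize}
\item[(R1)] $L_j\le12\ell$;
\item[(R2)] $\sum_{b\in\cA:\,|b|\ge|x_j|}\sqrt{\bar\pi_j(b)}\le K$;
\item[(R3)] $\sum_{k'\le k}\chi_{ik'}\le K$, if the pair belongs to far block $k$.
\end{itemize}
Membership of a block, orientation and regularity are all determined by $(S,x_i,x_j)$. Pairs with $\E(\zeta_{ij}\mid S,x_i,x_j)=0$ have $\Delta_{ij}=0$ almost surely, and we omit them.

For a regular pair, dropping the subscripts, put
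\[
g=|x_ix_j|\,\eps_{ij},\qquad\lambda=\frac g{\omega w_j}.
\]
Define $\mu,\tau,m$ by \eqref{tau}, using the law of $\zeta$ given $(S,x_i,x_j)$. If $\mu(\tau)\ge\lambda$, set $M=1$, $\gamma=\gamma'=0$ and $\eta=\lambda$. Otherwise set
\[
M=\1\{|Y|>3\tau\},\qquad
\gamma=\begin{cases}\lambda,&|A|>\tau,\\ \lambda^2/\tau,&|A|\le\tau,\end{cases}
\qquad\eta=(\zeta\wedge\tau)+\mu(\tau),
\]
and define $\gamma'$ in the same way from $A'$. In both cases $\E(\eta\mid S,x_i,x_j)\le2m$. In the second case, $\tau\ge1\vee\lambda$ and \eqref{tau} give
\begin{align*}
\lambda^2M&\le\lambda^2\1\{|A|>\tau\}+\lambda^2\1\{|Z|>2\tau\}\le\lambda(\zeta\wedge\tau)+\gamma(|Z|-\tau)_+,\\
\lambda(1-M)|A|&\le4\lambda(\zeta\wedge\tau)+\gamma(|Z|-\tau)_+,\\
\gamma e^{-c_0\tau^2}&\le\lambda\eta .
\end{align*}
The same inequalities hold with $A',Z',\gamma'$.

In each block define $F_j$ by \eqref{Fj}, summing over the regular pairs with column $j$. Define $F_j'$ similarly from $\gamma'$ and $Z'$. With sums over the same pairs, we have shown that
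\begin{equation}\label{column}
\sum_i\{\lambda^2M+\lambda(1-M)|\Delta|\}\le2F_j+F_j'+C\sum_i\lambda\eta .
\end{equation}
Put $N=\lceil K\ell\rceil$. If a column lies in $V_y$, so do all its rows. Its thresholds are then functions of $\cC_y$, and its coefficients $\gamma$ are functions of $(\cC_y,\Sigma)$. Apply Lemma \ref{exceed}, also with $\Sigma$ and $\Sigma'$ exchanged, and integrate over $y\in(0,\bar w)$. By \eqref{ent},
\begin{equation}\label{Fbound}
\sum_{\rm blocks}\E\sum_jw_j\{\min(F_j,N)+\min(F'_j,N)\}\le C\kappa,
\end{equation}
where $C$ does not depend on $K$.

\medskip\noindent{\bf Step 4: exceptional coordinates.}
Call a coordinate exceptional if it is the column of a pair violating (R1) or (R2), or the row of a pair violating (R3), or if $F_j\vee F_j'>N$ in some block. We bound the expected sum of $u_j^2$ over each kind.

For (R1), each nonzero value of $x_j$ with $L_j>12\ell$ has conditional probability at most $p^{-11}$. The contribution is at most $p^{-8}$.

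For (R2), put $s_j^2=\sum_b\bar\pi_j(b)b^2$, so that $\sqrt{\bar\pi_j(b)}\le s_j/|b|$. Because $\cA$ is geometric, a value $b$ that violates (R2) has $|b|\le Cs_j/K$. The sum of $\bar\pi_j(b)b^2$ over such values is at most $Cs_j^2/K^2$. Whether $b$ violates (R2) is determined by the $\sigma$-field that defines $\bar\pi_j(b)$. Finally, $\E s_j^2$ equals $\E x_j^2$ for a near block and $\E u_j^2$ for all the far blocks together. The contribution is at most $C\kappa/K^2$.

For (R3), $\chi_{ik}$ vanishes unless $u_i$ is recorded in $\cF_k$. By \eqref{budget}, $\E u_i^2\sum_k\chi_{ik}\le2\E u_i^2$, and the contribution is at most $2\kappa/K$.

If $F_j\vee F_j'>N$, then $j$ is the column of a regular pair, so $u_j^2\le12\ell w_j$. By \eqref{Fbound} the contribution is at most $C\kappa/K$.

Fix $K$ so large that the total is at most $\kappa/200$. If the exceptional coordinates have $\sum u_j^2\le0.01$, let $\tilde u$ be $u$ with these coordinates set to zero. Otherwise let $\tilde u=0$. With probability at least $\kappa/2$, the event $\mathcal E$ occurs together with the first alternative. Then $|\tilde u-v|\le0.12$, and so $\tilde u^TE\tilde u\ge\|E\|/2$. In all other cases $\tilde u=0$. Hence
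\begin{equation}\label{below}
\E\,\tilde u^TE\tilde u\ge K_1\omega\kappa/4 .
\end{equation}

\medskip\noindent{\bf Step 5: the quadratic form.}
Call a pair retained if both of its coordinates are nonzero in $\tilde u$. Retained pairs are regular, and their columns have $F_j,F_j'\le N$. With $s={\rm sgn}(u_iu_j)$,
\[
\tilde u^TE\tilde u=2\omega\sum_{\rm blocks}\ \sum_{\rm retained}w_j\,s\lambda\Delta .
\]
In a given block, let $B_y$ be the symmetric matrix with entries $s\lambda M/2$ on the retained pairs with $w_j>y$, and zeros elsewhere. It is a function of $Y$, of $\cC_y$, and of the set $V_y\cap{\rm supp}(\tilde u)$. The last two form a code with entropy at most $H(\cC_y)+\E|V_y|$. Apply Lemma \ref{linear}, integrate over $y$ and use \eqref{ent}. This gives
\[
\sum_{\rm blocks}\E\sum_{\rm retained}w_j\,s\lambda M\Delta\le C\kappa+C\sum_{\rm blocks}\E\sum_{\rm retained}w_j\lambda^2M .
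\]
Bound the terms with $M=0$ by their absolute values. Then \eqref{column}, \eqref{Fbound} and the identity $\omega w_j\lambda=g$ yield
\begin{equation}\label{above}
\E\,\tilde u^TE\tilde u\le C\omega\kappa+C\Gamma,\qquad\text{where}\quad\Gamma=\sum_{\rm blocks}\E\sum_{\rm regular}gm .
\end{equation}

\medskip\noindent{\bf Step 6: comparison with designs.}
It remains to show that $\Gamma\le C\omega\kappa$. For each regular pair take $(\alpha,t)$ from Lemma \ref{scalar}, applied conditionally on $(S,x_i,x_j)$. For all other pairs take $\alpha=t=0$. Since $w_jJ(\alpha,t)\le w_j\lambda m=gm/\omega$, inequality \eqref{balance} holds.

\emph{Far blocks.} Conditioning the $k$th term on $\cF_k$ replaces the indicator of $\{u_j=b\}$, $b\in\cA_k$, by $\pi_j^{\rm far}(b)$. After this replacement fix a realization of $u$, and apply Lemma \ref{relax} to all the far blocks at once. Row $i$ has the single state $u_i$ with weight one, if $u_i\ne0$. The states of column $j$ are the values $b$ that satisfy (R2), with weights $\pi^{\rm far}_j(b)$. The square roots of these weights sum to at most $K$.

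By Lemma \ref{scalar}, block $k$ adds at most $\chi_{ik}$ to the cost sum of row $i$. By (R3) the total is at most $K$. For $b\in\cA_k$, the cost sum of the state $(j,b)$ is at most $\E\{\sum_ic_{ji}(\zeta_{ij})\mid\cF_k,u_j=b\}\le2$. Moreover $\E P_1\le\kappa$ and $\E P_2\le\kappa$. The far blocks therefore contribute at most $C\omega\kappa$ to $\Gamma$.

\emph{Near blocks, pairs with $\rho_{ij}\le e^2$.} Fix a block and condition on $S$. Apply Lemma \ref{relax} with the weights $\pi_i(a)$ for rows and $\pi_j(b)$ for columns, keeping only the column states that satisfy (R2). Replace $\alpha$ by
\[
e^{-2}\alpha\,\rho_{ij}(a,b)\1\{\rho_{ij}(a,b)\le e^2\}.
\]
By \eqref{Jprop} this preserves \eqref{balance}. The factor $\rho_{ij}$ turns products of marginal probabilities into joint probabilities. Hence the cost sum of $(i,a)$ is at most $\E\{\sum_jc_{ij}(\zeta_{ij})\mid S,x_i=a\}\le2$, and likewise for column states. For the same reason, $\Gamma_0$ is a constant multiple of the conditional contribution of these pairs to $\Gamma$. That contribution is thus at most $C\omega\,\E(|x|^2\mid S)$. Each coordinate occurs in at most two near blocks, so the total is at most $C\omega\kappa$.

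\emph{Near blocks, pairs with $\rho_{ij}>e^2$.} By (R1),
\[
gm\le g\lambda=x_i^2\eps_{ij}^2L_j/\omega\le12\ell x_i^2/\omega .
\]
As in \eqref{crude}, $\sum_{i,a}a^2H(\1\{x_i=a\})\le12\ell\,\E|x|^2+p^{-8}$. Lemma \ref{pin} with $\delta=\ell^{-3}$ shows that these pairs contribute at most $C\ell^5\kappa/\omega\le C\omega\kappa$ in total.

Thus $\Gamma\le C\omega\kappa$. Comparing \eqref{below} with \eqref{above} gives $K_1\le C$. \qed

\subsection{Proof of Theorem \ref{lower}}

The prior below combines column indicators with random supports, as does the prior of Cai and Zhou (2012). The constraints are enforced by random rounding with deletion, a standard device for packing problems (Bansal, Korula, Nagarajan and Srinivasan, 2012). Deletions in one column can reveal information about earlier columns, so the order of the columns will matter. In the rest of the paper $L_j=\log(e/\pi_j)$. We may assume that $\Omega>0$.

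\medskip\noindent{\bf Step 1: simplifying the design.}
Call a pair \emph{hidden} if $\alpha_{ij}e^{t_{ij}^2}\le1$ and \emph{visible} otherwise. We first note a way to form one-row designs. Fix $i$, and take numbers $t_j'\le t_{ij}$ with $t_j'^2\le\log(e/(\pi_j\alpha_{ij}))$. Then $\pi_j'=\pi_j\alpha_{ij}$, $\alpha'_{ij}=1$ and $t'_j$, on the columns with $\alpha_{ij}>0$, define a design with squared value
\begin{equation}\label{star}
\sum_j\pi_j\alpha_{ij}\eps_{ij}^2t_j'^2\le\Omega^2 .
\end{equation}
By (D3) and the Cauchy--Schwarz inequality, any set of visible pairs has squared value at most
\begin{equation}\label{visible}
\max_i\sum_j\pi_j\alpha_{ij}\eps_{ij}^2L_j,
\end{equation}
where the sum is over that set.

Take a design of value at least $\Omega/2$. Split it into hidden pairs, visible pairs with $t_{ij}^2\le L_j$, and visible pairs with $t_{ij}^2>L_j$. By \eqref{visible}, the third part can be replaced by a one-row design with $t_j'=\sqrt{L_j}$ without decreasing its value. We obtain a design of value at least $\Omega/6$ whose nonzero pairs are all hidden or all visible, and in which $t_{ij}^2\le\log(e/(\pi_j\alpha_{ij}))$. In particular \eqref{star} holds with $t'_j=t_{ij}$.

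In (M2), comparing $D$ with the matrix obtained by multiplying its largest entry by $1+n^{-1/2}$ gives $\Rd\ge c\eps_*$. We may therefore assume that $\Omega/\eps_*$ is large. Remove the pairs with $\pi_j\alpha_{ij}<p^{-3}$. Their squared Frobenius norm in \eqref{Omega} is at most $\eps_*^2p^{-1}\log(ep^3)\le C\eps_*^2$, and the remaining pairs have $t_{ij}^2\le5\log p$.

Give each index two independent fair labels, row or column, and small or large. Keep $(i,j)$ if $i$ is a row, $j$ is a column, $i$ is small exactly when $c_{ij}(t_{ij})\le1/2$, and $j$ is small exactly when $c_{ji}(t_{ij})\le1/2$. Each pair is kept with probability $1/16$. By convexity, some labeling keeps at least $1/16$ of the value. Fix it, and divide all $\alpha_{ij}$ by 8. There is now a nonnegative unit vector $u$, supported on the rows, such that
\[
V_j=\sum_iu_i\eps_{ij}\alpha_{ij}t_{ij}\quad\text{and}\quad\nu^2=\sum_j\pi_jV_j^2\quad\text{satisfy}\quad c\,\Omega\le\nu\le\Omega .
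\]
Order the columns so that $V_j^2/L_j$ is nondecreasing.

\medskip\noindent{\bf Step 2: the prior.}
Let $\xi_j\in\{0,\pm1\}$ be symmetric with $\P(\xi_j\ne0)=\pi_j$, and let $b_{ij}$ be Bernoulli$(\alpha_{ij})$, all independent. A pair is proposed if $\xi_jb_{ij}\ne0$. Accept a proposed pair $(i,j)$ if two conditions hold: the proposed pairs of column $j$ cost $j$ at most 1, and the proposed pairs of row $i$, up to and including column $j$, cost $i$ at most 1.

Given that $(i,j)$ is proposed, the other terms in either cost have mean at most $1/8$. Whether the label is small or large, they must exceed $1/2$ to cause a rejection. So a proposed pair is accepted with probability at least $1/2$.

For a small constant $\delta\le1/2$, put $A_{ij}=A_{ji}=\delta\xi_jt_{ij}$ on accepted pairs, and set the other off-diagonal entries to zero. Let $\Sigma$ have diagonal $0$ in (M1) and $D$ in (M2). Then $\Sigma\in\cU$. In (M2), Condition (C) gives $\|D^{-1/2}\Sigma D^{-1/2}-{\rm Id}\|\le\sqrt5\,\delta K_0\le1/4$ for small $\delta$, so $\Sigma$ is in the parameter space.

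Let $h$ be the restriction of $\Sigma u$ to the columns. The acceptance bound and \eqref{star} give
\begin{equation}\label{moments}
\E\sum_j\xi_jV_jh_j\ge\delta\nu^2/2,\qquad\E|h|^2\le\delta^2(\nu^2+\Omega^2)\le2\delta^2\Omega^2 .
\end{equation}

\medskip\noindent{\bf Step 3: information.}
Let $O_j$ be the standardized data of column $j$. In (M1) this is the vector of $y_{ij}/\eps_{ij}$ over the rows $i$. In (M2) it is the vector of $j$th coordinates of the sample, divided by $\sqrt{d_j}$. Let $O_{<j}$ consist of the data of earlier columns and all data that belong to no column.

Condition on $\xi$ and on the variables $b$ of earlier columns. The row entries of column $j$ of $A$ then form a vector $\delta\xi_j\beta$, where $\beta$ is independent of $O_{<j}$ and $0\le\beta_i\le t_{ij}b_{ij}$. Let $\mathcal K_j$ be the divergence of the law of $O_j$ given $O_{<j}$ from the standard normal law, averaged over $O_{<j}$. It is zero if $\xi_j=0$. Otherwise we claim that, with $\beta'$ an independent copy of $\beta$,
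\begin{equation}\label{KL}
\mathcal K_j\le\log\E\exp\{4\delta^2\beta^T\beta'\}\qquad\text{and}\qquad\mathcal K_j\le4\delta^2\E|\beta|^2 .
\end{equation}
The second bound follows from the first, applied to nonrandom $\beta$, by convexity of the divergence. For the first, bound the divergence by $\log(1+\chi^2)$. In (M1), $1+\chi^2=\E\exp(\delta^2\beta^T\beta')$.

In (M2), let $R$ be the correlation matrix of the preceding coordinates, and let $r=\delta\beta/\sqrt n$, padded with zeros. Gaussian integration gives $1+\chi^2=\E(1-r^TR^{-1}r')^{-n}$. Since $0\preceq R^{-1}\preceq2\,{\rm Id}$, for every integer $k\ge0$
\[
\E(r^TR^{-1}r')^k=\big\langle\E r^{\otimes k},(R^{-1})^{\otimes k}\E r^{\otimes k}\big\rangle\le2^k\E(r^Tr')^k .
\]
Expand in a power series and use $0\le r^Tr'\le1/16$. This gives $1+\chi^2\le\E(1-2r^Tr')^{-n}\le\E\exp(4\delta^2\beta^T\beta')$, which proves \eqref{KL}.

For a hidden design, the first bound in \eqref{KL} is at most $\sum_i\alpha_{ij}^2(e^{4\delta^2t_{ij}^2}-1)\le4\delta^2L_j$. For a visible design, the second is at most $4\delta^2L_j$. Hence $\E\mathcal K_j\le4\delta^2\pi_jL_j$.

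Let $\cJ$ be a terminal segment of the columns. The data that precede it are independent of $\xi_{\cJ}$. Independence of the $\xi_j$, the chain rule and convexity give
\[
\sum_{j\in\cJ}I(\xi_j;{\rm data})\le\sum_{j\in\cJ}I(\xi_{\cJ};O_j\mid O_{<j})\le\sum_{j\in\cJ}\E\mathcal K_j\le4\delta^2\sum_{j\in\cJ}\pi_jL_j .
\]
The sets $\{j:V_j^2/L_j>y\}$ are terminal segments. Integrating over $y$,
\begin{equation}\label{info}
\sum_j\frac{V_j^2}{L_j}I(\xi_j;{\rm data})\le4\delta^2\nu^2 .
\end{equation}

\medskip\noindent{\bf Step 4: conclusion.}
We have $\E e^{s\xi_j}\le e^{2s^2/L_j}$ for all $s$. For $|s|\ge L_j/2$ this follows from $|\xi_j|\le1$. For smaller $|s|$ it follows from $\pi_j(\cosh s-1)\le s^2e^{1-L_j/2}/2\le s^2/L_j$. Put $\bar\xi_j=\E(\xi_j\mid{\rm data})$. The variational formula for divergence gives $\E\bar\xi_j^2\le8I(\xi_j;{\rm data})/L_j$. By \eqref{info}, $\sum_jV_j^2\E\bar\xi_j^2\le32\delta^2\nu^2$.

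The posterior mean $\hat h$ of $h$ satisfies $\E|\hat h-h|^2\le\Rd^2$ and $\E|\hat h|^2\le2\delta^2\Omega^2$. By \eqref{moments} and the Cauchy--Schwarz inequality,
\[
\frac{\delta\nu^2}2\le\E\sum_j\xi_jV_j(h_j-\hat h_j)+\E\sum_j\bar\xi_jV_j\hat h_j\le\nu\Rd+8\delta^2\nu\Omega .
\]
Since $\nu\ge c\,\Omega$, a sufficiently small constant $\delta$ gives $\Rd\ge\delta\nu/4$. \qed

\subsection{Remaining proofs}

\noindent{\bf Proof of Proposition \ref{examples}.}
(i) By \eqref{Jprop} and (D3), $\pi_j(\sum_iu_i\eps_{ij}\alpha_{ij}t_{ij})^2\le\sum_iu_i^2\eps_{ij}^2$. So the restriction of any design to a set of pairs has squared value at most $\max_i\sum_j\eps_{ij}^2$, with the sum over that set. One row with $\pi=\alpha=t=1$ gives equality.

(ii) Let $k=\lceil n^{1/(2a+1)}\rceil$. By the bound just proved, the pairs with $|i-j|\le k$ have value at most $\sqrt{2k/n}$. The rest have row and column sums at most $Ck^{-a}$. For the lower bound use the first $2k$ indices with $\pi=\alpha=1$ and $t=ck^{-1/2}$.

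(iii) and (iv). We omit the common factor $n^{-1}$ in squared values, and we set $\alpha_{ij}=0$ when $t_{ij}=0$. Then (D2) reads $\sum_j\pi_j\alpha_{ij}\le k_i$ and $\sum_i\alpha_{ij}\le k_j$. Separating the columns with $\pi_j<1/p$ in \eqref{visible} shows that the visible pairs have squared value at most $Ck_1\log p$. This is within the claimed order in every case.

Let $\cJ$ be a set of columns, let $\tau\ge1$, and let $0\le s\le p$ be an integer. With $k_{p+1}=0$, the hidden pairs in $\cJ$ have squared value at most
\begin{equation}\label{hidden}
C\tau^2\Big\{|\cJ|e^{-\tau^2}+\Big(\sum_{i\le s}k_i^2\Big)^{1/2}+k_{s+1}\max_{j\in\cJ}k_j\Big\}.
\end{equation}
Indeed, by (D3), the pairs with $t_{ij}>\tau$ or $L_j>\tau^2$ have squared Frobenius norm at most $C|\cJ|\tau^2e^{-\tau^2}$. For the others, take a nonnegative unit vector $u$ and put $V_j=\sum_iu_i\alpha_{ij}t_{ij}$. If this sum is restricted to $i\le s$, then $V_j\le\sqrt{L_j}\le\tau$, so $\sum_j\pi_jV_j^2\le\tau^2\sum_{i\le s}u_ik_i$. If it is restricted to $i>s$, then $V_j^2\le\tau^2k_j\sum_{i>s}u_i^2\alpha_{ij}$. This proves \eqref{hidden}.

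For (iii) use all columns, $s=0$ and $\tau^2=\log(p/k^2)$. The design $\pi=1$, $\alpha=k/p$, $t^2=\frac12\log(p/k^2)$ gives the lower bound.

For $\beta>1/2$ use all columns, $s=p$ and $\tau^2=2\log p$. The lower bound comes from the first row alone, with $\pi_j=k_1/p$, $\alpha=1$ and $t^2=\log(ep/k_1)$.

For $\beta<1/2$ put $Q=p^{2\beta/(1+2\beta)}$. The columns $j\le Q$ have squared Frobenius norm at most $Q$. For $r\ge1$ apply \eqref{hidden} to $\cJ=\{j:2^{r-1}Q<j\le2^rQ\}$, with $\tau^2=r$, $\bar k=\max_{\cJ}k_j$ and $s=\bar k^2\wedge p$. Here
\[
k_{s+1}\bar k\le\Big(\sum_{i\le s}k_i^2\Big)^{1/2}\le Cp^\beta\bar k^{1-2\beta}\le CQ\,2^{-r\beta(1-2\beta)} .
\]
The squared spectral norm is subadditive over disjoint sets of columns, and the bounds sum to at most $CQ$. Conversely, let $h=\lfloor\sqrt Q\rfloor$. The first $h^2$ indices have $k_i\ge h$. On these indices the design $\pi=1$, $\alpha=1/h$, $t=1/2$ has value $(h^2-1)/(2h)$. \qed

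\medskip\noindent{\bf Proof of Corollary \ref{hubs}.}
Consider the adjacency matrix of a graph with degrees at most $k_i$. Its square has row sums at most $\sum_{j\le k_1}k_j\le Cp^{\beta(2-\beta)}$. So (C) holds, and Corollary \ref{equiv} applies for large $p$. \qed

\medskip\noindent{\bf Proof of Proposition \ref{pairwise}.}
Let $h=\lfloor p^{\beta/(1+\beta)}\rfloor$ and $r=1/(2\sqrt n)$. Let $\Sigma_0={\rm Id}$, and let $\Sigma_1$ have in addition the value $r$ on all pairs among the first $h$ indices. Both are in the parameter space, since $k_h\ge h$ and, in (M2), $h\le\sqrt n$.

If $\E_0f^2\ge r^2/8$, then $\E_0\|\hat\Sigma-\Sigma_0\|^2\ge p^{-1}\E_0\|\hat\Sigma-\Sigma_0\|_F^2\ge(p-1)r^2/8$. Suppose instead that $\E_0f^2<r^2/8$. The two laws of the data on a pair among the first $h$ indices have $1+\chi^2\le2$, so $|\E_1f|\le r/2$. An off-diagonal square block of $\E_1\hat\Sigma-\Sigma_1$ then has norm at least $\lfloor h/2\rfloor r/2$. Since $h^2\le p$, the claim follows in both cases. \qed

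\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al-Ghattas, O. and Sanz-Alonso, D. (2024). Covariance operator estimation via adaptive thresholding. arXiv:2405.18562.

Asadi, A., Abbe, E. and Verd\'u, S. (2018). Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.

Bansal, N., Korula, N., Nagarajan, V. and Srinivasan, A. (2012). Solving packing integer programs via randomized rounding with alterations. \emph{Theory Comput.} 8.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38.

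Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. \emph{J. Mach. Learn. Res.} 17.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. \emph{Ann. Statist.} 36.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14.

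Lata{\l}a, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. \emph{IEEE Trans. Inform. Theory} 61.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{J. Amer. Statist. Assoc.} 104.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

\endgroup
\end{document}
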